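# Control functionals for log-concave targets: sub-root-n convergence without smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

Control functionals use the score of the sampling density to accelerate Monte Carlo integration. Their sub-root-n convergence was first obtained under a prediction consistency hypothesis, and later rates rely on a smooth density or on an integrand lying in a Stein kernel space. This paper shows that convexity can replace these conditions. The target may be any log-concave density on $\mathbb R^d$, including one that is non-differentiable or that jumps at the boundary of its support. Its logarithm may also be perturbed by a bounded function with Lipschitz gradient, provided bounds on the perturbation are known. From $n$ independent samples, with the integrand and the score evaluated at each, we construct unbiased estimators whose variance is $o(n^{-1})$ for every square-integrable integrand. For $\beta$-Hölder integrands, $0<\beta\le1$, and fixed $d$, the variance is at most $n^{-1-\min\{2\beta/d,\,2/(d+1)\}}$ up to a power of $\log n$. A lower bound shows that this exponent is minimax optimal.

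Keywords: variance reduction, control variates, log-concavity, Stein equation, minimax rates

## 1 Introduction

### 1.1 Objective

Consider estimating $\mu=\int f\,d\pi$ from independent samples $x_1,\dots,x_n$ of a density $\pi$ on $\mathbb R^d$. The arithmetic mean has variance of order $n^{-1}$. Oates *et al.* (2014) proposed to reduce this using the score $u=\nabla\log\pi$. Part of the sample is used to fit a *control functional*

$$\psi=\nabla\cdot\phi+\phi\cdot u,\tag{1}$$

and $f-\psi$ is averaged over the remainder.

Their Theorem 1 gives variance $o(n^{-1})$ under two hypotheses. The first is that $\pi\phi$ vanishes on the boundary of the state space. The second is *presistency*, meaning that the expected residual variance of the fit tends to zero. Their Theorem 2, for Gaussian process fits, also assumes presistency, and non-differentiable models are listed there as an open direction.

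We construct a control functional that needs neither hypothesis when $\pi$ is log-concave, or is a bounded smooth perturbation of a log-concave density. We also determine the best possible exponent for Hölder integrands. For Lipschitz integrands, such as those defining posterior means, the minimax mean square error is

$$n^{-(d+3)/(d+1)}$$

up to logarithmic factors.

### 1.2 Comparison with earlier work

Score-based control variates go back at least to the zero variance methods studied by Mira *et al.* (2013); see Liu *et al.* (2026) for a recent account. Three groups of results are closest to ours.

(I) *Integrands in a Stein kernel space.* Oates *et al.* (2017) obtained mean square error $O(n^{-7/6})$ when $f$ belongs to the Hilbert space of a bounded Stein kernel. Lam and Zhang (2023) refined this under source conditions. These assumptions tie $f$ to the score, and do not cover general Lipschitz or square-integrable integrands.

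(II) *Smooth densities.* Oates *et al.* (2019) obtained $O(n^{-1-2(a\wedge a')/d+\epsilon})$ on a bounded domain. They require a $C^{a+1}$ density bounded away from zero, and $f$ in a Stein kernel space of smoothness $a'$. Barp *et al.* (2022) treat smooth densities on compact manifolds. Such rates can be faster than ours for smooth problems. However, the bound of Oates *et al.* (2019) gives no gain over root-n at $a=0$, and a discontinuous score is excluded.

(III) *Known integrals.* Nearest neighbour control variates (Leluc *et al.*, 2025) and kernel quadrature (e.g. Bandoni *et al.*, 2026) converge quickly, but use integrals against $\pi$ of Voronoi cells or of kernels. These are not available here.

To our knowledge, no rate faster than root-n was known uniformly over log-concave targets when only samples and scores are observed. The exponent $(d+3)/(d+1)$ is familiar from estimating the volume of a convex body (Gayraud, 1997; Baldin and Reiß, 2016), and our lower bound adapts the argument used for that problem. The main new result is that this exponent is attainable for every log-concave density, using the score alone.

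Several ingredients are classical:

- the reconstruction of a convex function from its subgradients (Rockafellar, 1966);
- solving a divergence equation by integrating along segments (Bogovskiĭ, 1979; see Ernst *et al.*, 2020, for a two-sample formula in one dimension);
- the regions of Macbeath (1952) and their volume estimates (Bárány and Larman, 1988).

The additional ingredients are a bound on the solution of the Stein equation in terms of Macbeath regions, and an interpolation inequality for gradients of convex functions.

### 1.3 Outline of the paper

Section 2 constructs the estimator and states the upper and lower bounds. Section 3 describes models to which they apply, and Section 4 discusses limitations. Appendix A contains the proofs.

## 2 Methods

### 2.1 Set-up and notation

We write $|\cdot|$ for both Euclidean norm and volume, $B_r$ for the closed ball of radius $r$ about the origin, and $\|\cdot\|$ for the $\mathcal L^2(\pi)$ norm. Throughout,

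$$\alpha:=\frac2{d+1}.$$

Fix $b,\kappa\ge0$ and $s>0$. Let $\mathcal W$ be the set of differentiable functions $W:\mathbb R^d\to[-b,b]$ whose gradient is $\kappa$-Lipschitz. We make one assumption on the target.

**(A1)** $\pi=e^{-U-W}$, where $W\in\mathcal W$, the function $U:\mathbb R^d\to(-\infty,\infty]$ is convex and lower semi-continuous, and $\{U\le\min U+1\}$ has diameter at most $s$.

Integrability of $\pi$ implies that $U$ attains its minimum and has bounded sublevel sets, so $s$ only fixes a scale. Every log-concave density satisfies (A1) with $b=\kappa=0$ and some $s$. The estimator uses $b$ and $\kappa$, but not $s$, $U$ or $W$.

Let $\mathcal X$ be the interior of $\{U<\infty\}$. The score exists almost everywhere in $\mathcal X$, and no moment condition is placed on it. The data are $(x_i,f_i,u_i)_{i=1}^n$, where $f_i=f(x_i)$ and $u_i=u(x_i)$. They are split into $\mathcal D_0$, with indices $i\le m$, and $\mathcal D_1$, with indices $i>m$, where $d+1\le m<n$. Write $K$ for the convex hull of $x_1,\dots,x_m$.

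### 2.2 A convex control functional

We first fit a density $\hat\pi$ on $K$ that matches the observed scores, and then solve the Stein equation of $\hat\pi$ exactly.

#### 2.2.1 Reconstructing the density

For a candidate $W'\in\mathcal W$, put $g_i=-u_i-\nabla W'(x_i)$ and

$$c_i(W'):=\sup\ \sum_{k=0}^{r-1}g_{i_k}\cdot(x_{i_{k+1}}-x_{i_k}).\tag{2}$$

The supremum is over all $r\ge0$ and all sequences $i_0,\dots,i_r$ in $\{1,\dots,m\}$ with $i_r=i$. An empty sum is zero.

Choose $\hat W\in\mathcal W$ to minimise $\max_i c_i(\hat W)$. In the log-concave case $\hat W=0$, and Eqn. 2 is a longest path problem on $m$ vertices. For $x\in K$ define

$$\hat U(x):=\min\Big\{\sum_i\lambda_ic_i(\hat W):\ \lambda_i\ge0,\ \sum_i\lambda_i=1,\ \sum_i\lambda_ix_i=x\Big\}.$$

Let $\hat\pi$ be the density proportional to $e^{-\hat U-\hat W}$ on $K$ and equal to zero elsewhere. Its score is $\hat u=-\nabla\hat U-\nabla\hat W$. For the analysis only, set

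$$L:=\max\Big\{1,\ \max_{i\le m}U(x_i)-\min U\Big\}.$$

**Lemma 1.** *Assume (A1). The minimiser $\hat W$ exists and can be chosen measurably. Almost surely, $K$ is a convex body in $\mathcal X$, the function $\hat U$ is convex and piecewise affine with $0\le\hat U\le L$, and $-u_i-\nabla\hat W(x_i)$ is a subgradient of $\hat U$ at $x_i$ for each $i\le m$.*

#### 2.2.2 Solving the Stein equation

Let $\hat f:\mathbb R^d\to\mathbb R$ be any bounded approximation to $f$, computed measurably from $\mathcal D_0$. Put

$$R:=\sup\hat f-\inf\hat f,\qquad\nu:=\int\hat f\,d\hat\pi.$$

Writing $y=x-tw$ and $z=x+(1-t)w$, define

$$\phi(x):=\frac1{2\hat\pi(x)}\int_0^1\!\!\int_{\mathbb R^d}[\hat f(y)-\hat f(z)]\,w\,\hat\pi(y)\hat\pi(z)\,dw\,dt\tag{3}$$

for $x\in K$, and $\phi=0$ elsewhere. The control functional and the estimator are

$$\psi:=1_K\,\big[\hat f-\nu+\phi\cdot(u-\hat u)\big],\qquad\hat\mu:=\frac1{n-m}\sum_{i=m+1}^n[f_i-\psi(x_i)].\tag{4}$$

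**Lemma 2.** *Assume (A1). Almost surely, $\psi$ is essentially bounded, Eqn. 1 holds with the divergence taken in the weak sense, and $\int\psi\,d\pi=0$.*

Thus $\hat\mu$ is unbiased given $\mathcal D_0$, however poor the approximations $\hat f$ and $\hat\pi$ may be. No boundary condition on $\pi$ is needed, because $\phi$ is supported inside $\mathcal X$.

### 2.3 Convergence at sub-root-n

Let $\sigma^2_{\mathcal D_0}$ be the variance of $f-\psi$ under $\pi$, given $\mathcal D_0$. Presistency is the statement $\mathbb E[\sigma^2_{\mathcal D_0}]\to0$. The main theorem bounds this quantity by the error in approximating $f$, plus an explicit cost for not knowing $\pi$.

**Theorem 1.** *Assume (A1), $f\in\mathcal L^2(\pi)$ and $d+1\le m<n$. Then*

$$(n-m)\,\mathbb E[(\hat\mu-\mu)^2]=\mathbb E[\sigma^2_{\mathcal D_0}]\le2\,\mathbb E\|f-\hat f\|^2+C\,(\mathbb E R^4)^{1/2}\,\frac{(\log m)^{3d+6}}{m^{2/(d+1)}},\tag{5}$$

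*where $C$ depends only on $d$, $b$ and $\kappa s^2$. In particular, for log-concave targets it depends only on $d$.*

A simple choice of $\hat f$ is the nearest neighbour interpolant $f_{\rm NN}$, whose value at $x$ is $f_i$ for the point $x_i$, $i\le m$, closest to $x$. Let $\mathcal F_\beta$ be the set of functions with $|f(x)-f(y)|\le|x-y|^\beta$ on $\mathbb R^d$, and put

$$\gamma:=\min\Big\{\frac{2\beta}d,\ \frac2{d+1}\Big\},\qquad0<\beta\le1.$$

**Theorem 2.** *Assume (A1), and let $n\ge2d+2$ and $m=\lfloor n/2\rfloor$.*

*(i) Let $\hat f$ be $f_{\rm NN}$ truncated to $[-m^{\alpha/4},m^{\alpha/4}]$. For every $f\in\mathcal L^2(\pi)$, the estimator $\hat\mu$ is unbiased and $n\mathbb V[\hat\mu]\to0$.*

*(ii) Let $\hat f=f_{\rm NN}$. For every $f\in\mathcal F_\beta$, the estimator $\hat\mu$ is unbiased and*

$$\mathbb V[\hat\mu]\le C\,n^{-1-\gamma}(\log n)^{3d+8},$$

*where $C$ depends only on $d,b,\kappa,s$ and $\beta$.*

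Part (i) is the conclusion of Theorem 1 of Oates *et al.* (2014), with (A1) in place of both of its hypotheses. Part (ii) makes it quantitative and uniform.

### 2.4 Optimality of the exponent

**Theorem 3.** *Let $0<\beta\le1$. There is $c>0$, depending only on $d$ and $\beta$, such that for every $n\ge1$ and every estimator $\tilde\mu$ based on $(x_i,f_i,u_i)_{i=1}^n$,*

$$\sup_{\pi}\ \sup_{f\in\mathcal F_\beta}\ \mathbb E[(\tilde\mu-\mu)^2]\ge c\,n^{-1-\gamma}.$$

*Here $\pi$ ranges over the densities that satisfy (A1) with $b=\kappa=0$ and $s=3$, are positive on $\mathbb R^d$, and have a Lipschitz score (with no uniform bound on the Lipschitz constant).*

Theorems 2 and 3 identify the minimax exponent as $1+\gamma$. For $\beta\le d/(d+1)$, accuracy is limited by the integrand. Above this threshold it is limited by the unknown density.

The exponent $\alpha$ has a geometric explanation. A cap of depth $\delta$ on a curved surface has volume of order $\delta^{(d+1)/2}$, so $m$ samples can miss it when $\delta\approx m^{-\alpha}$.

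The scores are essential to the upper bound. Without them, the Gaussian location family with a linear integrand already has minimax risk $1/n$.

## 3 Applications

### 3.1 Non-differentiable and constrained posteriors

The Bayesian lasso posterior is

$$\pi(x)\propto\exp\big(-\tfrac12|y-Ax|^2-\lambda\|x\|_1\big),\qquad\lambda>0.$$

It is log-concave, and its score jumps across the coordinate hyperplanes. Restricting it to a closed convex set with non-empty interior adds a jump in the density itself.

In both cases, Theorem 2(ii) gives unbiased estimates of the posterior mean with variance $n^{-(d+3)/(d+1)}$, up to logarithms. For example, the exponent is $5/3$ when $d=2$. Theorem 2(i) gives sub-root-n estimates of all posterior moments and probabilities.

### 3.2 Multi-modal targets

Suppose $V=-\log\pi$ is twice differentiable, with $-\kappa_0I\preceq\nabla^2V\preceq\kappa_0I$ everywhere and $\nabla^2V\succeq\kappa_1I$ outside $B_{r_0}$, for some $\kappa_1>0$. Such a target may have several modes.

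Let $h$ be the radial function with $h(0)=0$ and radial derivative

$$h'(r)=\kappa_0r\quad(r\le r_0),\qquad h'(r)=\big(\kappa_0r_0-\kappa_1(r-r_0)\big)_+\quad(r>r_0).$$

Then $h$ is bounded, its gradient is Lipschitz, and $V+h$ is convex. Hence (A1) holds with $U=V+h$ and $W=-h$. It continues to hold after adding a convex penalty or constraint, provided the density remains normalisable.

## 4 Discussion

For the targets in (A1), sub-root-n convergence requires neither a smooth score, a boundary condition, nor membership of a kernel space. The results have the following limitations.

(i) The upper and lower bounds differ by a power of $\log n$, which we have not removed. The constants grow with $d$ and $b$.

(ii) The estimator needs no further evaluations of $f$ or $u$, but it involves integrals of known functions over a polytope and, when $\kappa>0$, an optimisation over $\mathcal W$. We treat these as exact, and make no claim about computational cost.

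(iii) We do not prove that the Gaussian process estimator of Oates *et al.* (2014) is presistent. Our control functional is a different one.

(iv) The samples are independent, and Markov chain output is not covered.

## A Proofs

Constants $c,C>0$ may change from line to line. They depend only on $d$, $b$ and $\kappa s^2$, and in the proof of Theorem 2 also on $s$ and $\beta$. In Lemmas 4–6 they depend only on $d$.

We use John's theorem: a convex body contains an ellipsoid whose $d$-fold dilation about its centre covers the body. For a body symmetric about the origin, the ellipsoid can be centred there and the factor is $\sqrt d$.

### A.1 Preliminaries

For $t\ge1$ let $\Lambda_t=\{U\le\min U+t\}$, which is a convex body. If $x_*$ minimises $U$, convexity gives $\Lambda_t\subset x_*+t(\Lambda_1-x_*)$. Also $\pi\ge e^{-1-2b}\sup\pi$ on $\Lambda_1$. Therefore

$$\operatorname{diam}\Lambda_t\le st,\qquad\sup\pi\le\frac{Ct^d}{|\Lambda_t|},\qquad\pi(\Lambda_t^c)\le C\sum_{k\ge0}e^{-t-k}(t+k+1)^d\le Ce^{-t/2}.\tag{6}$$

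It follows that

$$\mathbb P(L>t)\le Cme^{-t/2},\qquad\mathbb E L^p\le C_p(\log m)^p\quad(p\ge1).\tag{7}$$

Note that $K\subset\Lambda_L$.

For a convex body $\Omega$ and an interior point $x$, the centred Macbeath region is

$$M_\Omega(x):=(\Omega-x)\cap(x-\Omega).$$

It is a symmetric convex body. We need two properties.

**(M1)** If $G$ is convex on $\Omega$ with oscillation at most $\ell$, and $g$ is a subgradient at $x$, then $|g\cdot z|\le\ell$ for all $z\in M_\Omega(x)$. This is the subgradient inequality at $x\pm z$.

**(M2)** If $x=y+\lambda z$ with $z\in M_\Omega(y)$ and $0<\lambda<1$, then

$$(1-\lambda)M_\Omega(y)\subset M_\Omega(x)\subset(1+\lambda)M_\Omega(y).$$

The two inclusions follow from the convex combinations

$$x\pm(1-\lambda)z'=\lambda(y+z)+(1-\lambda)(y\pm z'),\qquad y\pm\frac{z'}{1+\lambda}=\frac{(x\pm z')+\lambda(y-z)}{1+\lambda}.$$

For $x$ in the interior of $K$, write $\|\xi\|_x:=\max\{\xi\cdot z:z\in M_K(x)\}$.

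### A.2 The control functional

*Proof of Lemma 1.* By the Arzelà–Ascoli theorem, $\mathcal W$ is a compact metric space under locally uniform convergence of functions and gradients. The objective $\max_ic_i(W')$ is a supremum of functions that are jointly continuous in the data and $W'$, so it is lower semi-continuous. Such an objective has a Borel selection of minimisers (Brown and Purves, 1973).

Almost surely, the samples lie in $\mathcal X$, are points of differentiability of $U$, and affinely span $\mathbb R^d$. For the candidate $W'=W$ we have $g_i=\nabla U(x_i)$. Each sum in Eqn. 2 is then at most $U(x_i)-U(x_{i_0})\le L$. Hence the minimiser satisfies $0\le c_i(\hat W)\le L$, and so $0\le\hat U\le L$. As the value function of a linear programme, $\hat U$ is convex and piecewise affine.

Now let $c_i$ and $g_i$ refer to $\hat W$. Appending $j$ to a sequence that ends at $i$ gives $c_j\ge c_i+g_i\cdot(x_j-x_i)$. Taking convex combinations over $j$ gives $\hat U(x)\ge c_i+g_i\cdot(x-x_i)$. Since $\hat U(x_i)\le c_i$, the vector $g_i$ is a subgradient at $x_i$. □

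**Lemma 3.** *For every interior point $x$ of $K$ and every $\xi\in\mathbb R^d$, we have $|\phi(x)\cdot\xi|\le CRL^d\|\xi\|_x$.*

*Proof.* Shrink $K$ by the factor $1/L$ about a minimiser of $\hat U$. On the resulting set, $\hat U\le\min\hat U+1$. Hence $\sup\hat\pi\le CL^d/|K|$.

If $x$ lies on a segment with endpoints $y,z\in K$, then $\hat U(x)\le\max\{\hat U(y),\hat U(z)\}$. Therefore

$$\frac{\hat\pi(y)\hat\pi(z)}{\hat\pi(x)}\le e^{2b}\sup\hat\pi\le\frac{CL^d}{|K|}.$$

Only $w\in K-K$ contribute to Eqn. 3, and $|K-K|\le4^d|K|$ (Rogers and Shephard, 1957). Fix such a $w$. The values $t\in[0,1]$ for which both $x-tw$ and $x+(1-t)w$ lie in $K$ form an interval $[t_1,t_2]$, possibly empty. Its length $\tau$ is at most $t_2$ and at most $1-t_1$, so $x\pm\tau w\in K$. Thus $\tau|\xi\cdot w|\le\|\xi\|_x$. Integrating first over $t$ and then over $w$ proves the claim. □

*Proof of Lemma 2.* Let $G$ be Lipschitz on $K$. For fixed $t$, the change of variables $(x,w)\mapsto(y,z)$ has unit Jacobian, and $w=z-y$. Hence

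$$\begin{aligned}\int\phi\cdot\nabla G\,d\hat\pi&=\frac12\iint[\hat f(y)-\hat f(z)]\int_0^1(z-y)\cdot\nabla G(y+t(z-y))\,dt\;d\hat\pi(y)\,d\hat\pi(z)\\&=\frac12\iint[\hat f(y)-\hat f(z)][G(z)-G(y)]\,d\hat\pi(y)\,d\hat\pi(z)\\&=-\int(\hat f-\nu)G\,d\hat\pi.\end{aligned}\tag{8}$$

The second equality holds because, by Fubini's theorem, $G$ is differentiable at almost every point of almost every segment.

Both $\log\hat\pi$ and $\log\pi$ are Lipschitz on $K$, the latter because $K$ is a compact subset of $\mathcal X$. With Lemma 3, this shows that $\psi$ is essentially bounded.

Taking $G=\chi/\hat\pi$, for a smooth test function $\chi$ on $\mathbb R^d$, gives $\nabla\cdot\phi=1_K(\hat f-\nu-\phi\cdot\hat u)$ weakly. This is Eqn. 1. Taking $G=\pi/\hat\pi$, for which $\nabla G=G(u-\hat u)$, turns Eqn. 8 into $\int\psi\,d\pi=0$. □

### A.3 Interpolating the gradient of a convex function

Let $P$ be convex and 1-Lipschitz on $B_3$. For $x\in B_1$ and $0<\delta\le1$, define

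$$N_\delta(x):=\{z\in B_1:\ P(x+z)+P(x-z)-2P(x)\le\delta\}.$$

This is a symmetric convex body containing $B_{\delta/2}$.

**Lemma 4.** *For $0<\delta\le1$ and $r>0$,*

$$\text{(a)}\ \int_{B_1}|N_\delta(x)|^{-2}\,dx\le C\delta^{-d},\qquad\text{(b)}\ \big|\{x\in B_1:B_r\not\subset N_\delta(x)\}\big|\le\frac{Cr^2}\delta.$$

*Proof.* (a) For $y\in B_2$ and $\xi\in\mathbb R^d$, set

$$A(y):=\{\xi:\ P(y')\ge P(y)+\xi\cdot(y'-y)-\delta\ \text{ for all }y'\in B_2\},\qquad S(\xi):=\{y\in B_2:\xi\in A(y)\}.$$

The set $S(\xi)$ has positive volume, since it contains a relative neighbourhood of a minimiser of $P(y)-\xi\cdot y$ over $B_2$.

Fix $x\in B_1$ and write $N=N_\delta(x)$. Taking $y'=x+\xi/|\xi|$ shows that $A(x)\subset B_2$. The set $A(x)$ is a $\delta$-subdifferential, so its support function is

$$h(z)=\inf\Big\{\frac{P(x+tz)-P(x)+\delta}t:\ t>0,\ x+tz\in B_2\Big\}$$

(Hiriart-Urruty and Lemaréchal, 1993, Theorem XI.2.1.1). Let $g$ be a subgradient of $P$ at $x$, and put $p(z)=P(x+z)-P(x)-g\cdot z\ge0$. Then

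$$h(z)-g\cdot z=\inf_t\frac{p(tz)+\delta}t\ge0.$$

We claim that $h(z)+h(-z)\ge\delta/3$ for $z\in\partial N$. There are two cases.

- If $|z|=1$, only $t\le3$ is admissible, so the infimum is at least $\delta/3$.
- Otherwise $p(z)+p(-z)=\delta$, and we may assume $p(z)\ge\delta/2$. The quotient is at least $\delta$ for $t\le1$. By convexity, it is at least $p(z)\ge\delta/2$ for $t\ge1$.

In particular $A(x)$ has positive width in every direction. Choose a centred ellipsoid $E$ with $\xi_0+E\subset A(x)\subset\xi_0+dE$, and let $E^\circ$ be its polar. The support function of $E$ is at least $\delta/(6d)$ on $\partial N$, so $\frac\delta{6d}E^\circ\subset N$. Since $|E||E^\circ|=|B_1|^2$,

$$|N|\ge c\,\delta^d/|E|.$$

Now let $\xi\in\xi_0+\frac12E$, so that $x\in S(\xi)$. Take any $y\in S(\xi)$ and any $\xi'\in\xi+\frac12E\subset A(x)$. Adding the inequalities that define $\xi'\in A(x)$ and $\xi\in A(y)$ gives $(\xi'-\xi)\cdot(y-x)\le2\delta$. Thus $S(\xi)\subset x+4\delta E^\circ$, and $|S(\xi)|\le C\delta^d/|E|$. Consequently

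$$\int_{B_2}\frac{1\{x\in S(\xi)\}}{|S(\xi)|}\,d\xi\ \ge\ c\,|E|^2\delta^{-d}\ \ge\ c\,\delta^d|N_\delta(x)|^{-2}.$$

By Tonelli's theorem, the integral of the left side over $x\in B_1$ is at most $|B_2|$. This proves (a).

(b) Put $\tau=\sqrt d\,r$. If $\tau>1$ the bound is trivial. Otherwise $B_r\subset N_\delta(x)$ whenever $\tau e_k\in N_\delta(x)$ for each coordinate vector $e_k$.

Restrict $P$ to a line parallel to $e_k$ that meets $B_1$ in the interval $[a_1,a_2]$. Put $F(t)=P(t)-P(t-\tau)$, so that $|F|\le\tau$. Then

$$\int_{a_1}^{a_2}[P(t+\tau)+P(t-\tau)-2P(t)]\,dt=\int_{a_2}^{a_2+\tau}F-\int_{a_1}^{a_1+\tau}F\le2\tau^2.$$

The second difference is non-negative, and its integral over $B_1$ is therefore at most $C\tau^2$. Markov's inequality and a union bound over $k$ prove (b). □

**Lemma 5.** *Let $P,Q$ be convex and 1-Lipschitz on $B_3$, and let $v>0$. Suppose that every ellipsoid in $B_3$ of volume at least $v$ contains a point at which $P$ and $Q$ have a common subgradient. Then*

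$$\int_{B_1}|\nabla P-\nabla Q|^2\,dx\le C\min\{1,v^\alpha\}.$$

*Proof.* The integrand is at most 4, so assume $v\le1$. Let $x\in B_1$ be a point where both functions are differentiable. Put $\xi=\nabla Q(x)-\nabla P(x)$ and $N=N_\delta(x)$. We first show that

$$|N|\ge(6\sqrt d)^dv\quad\Longrightarrow\quad h:=\max_{z\in N}\xi\cdot z\le6\delta.\tag{9}$$

Let $z_*$ attain the maximum. By John's theorem, the set $x+\frac13z_*+\frac16N$ contains an ellipsoid of volume at least $v$. It therefore contains a point $x+z$ with a common subgradient $g$. This point satisfies $2z\in N$ and $\xi\cdot z\ge h/3-h/6=h/6$.

Monotonicity of the subdifferential of $Q$, followed by convexity of $P$, gives

$$\nabla Q(x)\cdot z\le g\cdot z\le P(x+2z)-P(x+z).$$

Since $2z\in N$,

$$P(x+2z)\le\delta+2P(x)-P(x-2z)\le\delta+P(x)+2\nabla P(x)\cdot z.$$

Also $P(x+z)\ge P(x)+\nabla P(x)\cdot z$. Together these give $\xi\cdot z\le\delta$, which proves Eqn. 9.

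Let $0<\eta\le2$ and $r=6\delta/\eta$. If the hypothesis of Eqn. 9 holds and $B_r\subset N$, then $|\xi|\le\eta$. Lemma 4 therefore yields

$$\big|\{x\in B_1:|\nabla P-\nabla Q|>\eta\}\big|\le C\big(v^2\delta^{-d}+\delta\eta^{-2}\big).$$

Choose $\delta=(v\eta/2)^\alpha\le1$. Because $2-d\alpha=\alpha$, the right side is at most $Cv^\alpha\eta^{\alpha-2}$. Multiplying by $2\eta$ and integrating over $(0,2)$ completes the proof. □

The next lemma rests on the wet part estimate of Bárány and Larman (1988). We include a short derivation of that estimate from Lemma 4.

**Lemma 6.** *Let $\Omega$ be a convex body, $0<\varepsilon\le\frac12$ and $A>0$. For any measurable $\rho:\Omega\to(0,A/|\Omega|]$,*

$$\int_\Omega\rho(y)\min\Big\{1,\Big(\frac{A\varepsilon}{\rho(y)|M_\Omega(y)|}\Big)^\alpha\Big\}\,dy\le CA\,\varepsilon^\alpha\log(1/\varepsilon).$$

*Proof.* We first show that, for all $t>0$,

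$$\big|\{y\in\Omega:|M_\Omega(y)|\le t|\Omega|\}\big|\le Ct^\alpha|\Omega|.\tag{10}$$

By affine invariance, assume $B_{1/d}\subset\Omega\subset B_1$. Put $\delta=t^\alpha$. We may assume $\delta<1/d$, since otherwise the bound is trivial.

Let $\Omega'=(1-d\delta)\Omega$, so that $\Omega'+B_\delta\subset\Omega$ and $|\Omega\setminus\Omega'|\le C\delta$. For $P=\operatorname{dist}(\cdot,\Omega')$ and $y\in\Omega'$, we have $N_\delta(y)\subset M_\Omega(y)$. By Lemma 4(a) and Markov's inequality, the set in Eqn. 10 has volume at most $C(\delta+t^2\delta^{-d})\le Ct^\alpha$.

Since $\alpha\le1$, the integrand in the lemma is non-decreasing in $\rho(y)$. It thus suffices to take $\rho=A/|\Omega|$. By Eqn. 10, the minimum then exceeds $\tau\in(0,1)$ on a set of volume at most $|\Omega|\min\{1,C\varepsilon^\alpha/\tau\}$. Integrate over $\tau$. □

### A.4 The upper bounds

Call $\mathcal D_0$ an *$\varepsilon$-net* if every ellipsoid of $\pi$-measure at least $\varepsilon$ contains one of $x_1,\dots,x_m$. The next lemma is deterministic, given the conclusions of Lemma 1. For log-concave targets, bounds on the missing mass $\pi(K^c)$ are already known; see Pafis (2026).

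**Lemma 7.** *For almost every $x\in K$, we have $\|u(x)-\hat u(x)\|_x\le CL^2$. If moreover $L\le\ell$ and $\mathcal D_0$ is an $\varepsilon$-net with $\varepsilon\le\frac12$, then*

$$\pi(\Lambda_\ell\setminus K)\le C\ell^d\varepsilon^\alpha\log(1/\varepsilon),\qquad\int_K\|u-\hat u\|_x^2\,d\pi(x)\le C\ell^{d+4}\varepsilon^\alpha\log(1/\varepsilon).$$

*Proof.* For any $\ell\ge L$, define on $K$

$$P=\frac{U+W+\frac\kappa2|x-x_1|^2}{C_1\ell},\qquad Q=\frac{\hat U+\hat W+\frac\kappa2|x-x_1|^2}{C_1\ell},\qquad C_1=1+2b+\kappa s^2.$$

Both functions are convex. By Eqn. 6 and Lemma 1, both have oscillation at most $\ell$, and they have a common subgradient at every $x_i$, $i\le m$. Moreover

$$\hat u-u=C_1\ell\,(\nabla P-\nabla Q).$$

Taking $\ell=L$ and applying (M1) proves the first assertion.

*Step 1: local coordinates.* Let $\Omega$ be either $K$ or $\Lambda_\ell$, and let $y$ be an interior point. Put $\lambda=1/(6\sqrt d\,\ell)$. John's theorem gives a linear map $T$ with

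$$\lambda M_\Omega(y)\subset TB_1\subset\frac1{6\ell}M_\Omega(y).$$

In particular, $|\det T|$ is comparable to $\ell^{-d}|M_\Omega(y)|$.

Each $x\in y+TB_3$ lies in $y+\frac12M_\Omega(y)$, so $M_\Omega(y)\subset2M_\Omega(x)$ by (M2). Let $G$ be any convex function on $\Omega$ with oscillation at most $\ell$. By (M1), the map $z\mapsto G(y+Tz)$ is $\frac13$-Lipschitz on $B_3$.

Taking $G=U$ shows that $\pi$ is within a factor $e^{1+2b}$ of $\pi(y)$ on $y+TB_3$. Set

$$v(y):=\frac{A\varepsilon}{\pi(y)|M_\Omega(y)|},\qquad A:=C_2\ell^d.$$

For $C_2$ large enough, two statements hold:

- every ellipsoid in $B_3$ of volume at least $v(y)$ is mapped by $z\mapsto y+Tz$ to an ellipsoid containing a sample point;
- $\pi\le A/|\Omega|$, by Eqn. 6.

*Step 2: the missing mass.* Take $\Omega=\Lambda_\ell$. If $y\notin K$, some closed half-space with $y$ on its boundary contains no sample point. Its preimage meets $B_3$ in a half-ball, which contains a unit ball. Hence $v(y)>|B_1|$, and so

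$$1\{y\notin K\}\le C\min\{1,v(y)^\alpha\}.$$

Lemma 6 with $\rho=\pi$ gives the bound on $\pi(\Lambda_\ell\setminus K)$.

*Step 3: the score.* Take $\Omega=K$, and put $H(x)=\|u-\hat u\|_x^2\,\pi(x)$. For $x\in y+TB_1$, property (M2) gives $M_K(x)\subset2M_K(y)\subset(2/\lambda)TB_1$. Hence $\|\xi\|_x\le C\ell\,|T^\top\xi|$.

Apply Lemma 5 to $P(y+T\,\cdot)$ and $Q(y+T\,\cdot)$. This gives

$$\frac1{|\lambda M_K(y)|}\int_{y+\lambda M_K(y)}H(x)\,dx\le C\ell^4\,\pi(y)\min\{1,v(y)^\alpha\}.\tag{11}$$

Now fix an interior point $x$ of $K$. For $y\in x+\frac\lambda2M_K(x)$, property (M2) gives $\frac12M_K(x)\subset M_K(y)\subset2M_K(x)$. In particular $x\in y+\lambda M_K(y)$. Therefore

$$\int_K\frac{1\{x\in y+\lambda M_K(y)\}}{|\lambda M_K(y)|}\,dy\ge4^{-d}.$$

Integrate Eqn. 11 over $y\in K$. By Tonelli's theorem, the left side is at least $4^{-d}\int_KH$. By Lemma 6, the right side is at most $C\ell^{d+4}\varepsilon^\alpha\log(1/\varepsilon)$. □

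*Proof of Theorem 1.* Given $\mathcal D_0$, the summands in Eqn. 4 are independent, and by Lemma 2 they have mean $\mu$. This gives the equality in Eqn. 5.

For the inequality, note that $\sigma^2_{\mathcal D_0}\le\|f-\psi-\nu\|^2$ and

$$f-\psi-\nu=(f-\hat f)+1_{K^c}(\hat f-\nu)-1_K\,\phi\cdot(u-\hat u).$$

Since $|\hat f-\nu|\le R$, Lemma 3 gives

$$\sigma^2_{\mathcal D_0}\le2\|f-\hat f\|^2+CR^2Z,\qquad Z:=\pi(K^c)+L^{2d}\int_K\|u-\hat u\|_x^2\,d\pi(x).$$

By the Cauchy–Schwarz inequality, it remains to show that

$$(\mathbb EZ^2)^{1/2}\le Cm^{-\alpha}(\log m)^{3d+6}.\tag{12}$$

Lemma 7 gives $Z\le CL^{2d+4}$ almost surely. By Eqn. 7, this proves Eqn. 12 for $m$ below any threshold depending only on $d$. We may therefore assume that $m$ is large.

Ellipsoids are sublevel sets of quadratic polynomials, so they have a finite Vapnik–Chervonenkis dimension $D=D(d)$. The $\varepsilon$-net theorem (Haussler and Welzl, 1987; Blumer *et al.*, 1989) states that, for $m\ge\max\{D,8/\varepsilon\}$, an independent sample fails to be an $\varepsilon$-net with probability at most $2(2em/D)^D2^{-\varepsilon m/2}$.

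Take $\varepsilon=C_0(\log m)/m$, with $C_0=C_0(d)$ large, and $\ell=10\log m$. Together with Eqn. 7, this gives an event $\mathcal G$ with $\mathbb P(\mathcal G^c)\le Cm^{-4}$ on which $\mathcal D_0$ is an $\varepsilon$-net and $L\le\ell$.

On $\mathcal G$, Lemma 7 and Eqn. 6 give

$$Z\le C\ell^{3d+4}\varepsilon^\alpha\log(1/\varepsilon)+Ce^{-\ell/2}\le Cm^{-\alpha}(\log m)^{3d+6}.$$

On the complement,

$$\mathbb E[Z^21_{\mathcal G^c}]\le C(\mathbb EL^{8d+16})^{1/2}\,\mathbb P(\mathcal G^c)^{1/2}\le Cm^{-2}(\log m)^{4d+8}.$$

Since $\alpha\le1$, Eqn. 12 follows. □

*Proof of Theorem 2.* (ii) Let $X\sim\pi$ be independent of $\mathcal D_0$, and let $\Delta=\min_{i\le m}|X-x_i|$. Then $\mathbb E\|f-f_{\rm NN}\|^2\le\mathbb E\Delta^{2\beta}$.

Define $L'$ in the same way as $L$, but including the point $X$, and put $\ell=10\log m$. We have $\Delta\le sL'$. By Eqn. 7 and the Cauchy–Schwarz inequality, the event $L'>\ell$ contributes at most $C/m$ to $\mathbb E\Delta^{2\beta}$.

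For $0<t\le s\ell$, partition $\Lambda_\ell$ into at most $C(\ell/t)^d$ sets of diameter at most $t$, with probabilities $p_j$. Then

$$\mathbb P(\Delta>t,\ L'\le\ell)\le\sum_jp_j(1-p_j)^m\le\frac{C(\ell/t)^d}m.$$

Therefore

$$\mathbb E\Delta^{2\beta}\le\frac Cm+\int_0^{s\ell}2\beta t^{2\beta-1}\min\Big\{1,\frac{C(\ell/t)^d}m\Big\}dt\le C\ell^{2\beta}\Big(m^{-2\beta/d}+\frac{\log m}m\Big).\tag{13}$$

This is at most $Cm^{-\gamma}(\log m)^3$. Also $R\le(sL)^\beta$, so $(\mathbb ER^4)^{1/2}\le C(\log m)^2$. Theorem 1 gives the stated bound.

(i) Here $R^2\le4m^{\alpha/2}$, so the second term in Eqn. 5 tends to zero. Truncation is 1-Lipschitz, and the truncations of $f$ converge to $f$ in $\mathcal L^2(\pi)$. It therefore suffices to show that $\mathbb E\|f-f_{\rm NN}\|^2\to0$.

Distance ties have probability zero. Stone's lemma (Stone, 1977) then states that $\mathbb E\|g_{\rm NN}\|^2\le C\|g\|^2$ for every $g\in\mathcal L^2(\pi)$, with $C$ depending only on $d$. Hence, for any bounded Lipschitz function $f^0$,

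$$\mathbb E\|f-f_{\rm NN}\|^2\le C\|f-f^0\|^2+3\,\mathbb E\|f^0-f^0_{\rm NN}\|^2.$$

The last term tends to zero by Eqn. 13, and such functions $f^0$ are dense in $\mathcal L^2(\pi)$.

In both parts the mean square error is finite, so conditional unbiasedness implies unbiasedness. □

### A.5 The lower bound

*Proof of Theorem 3.* We use the random sign argument of Bakhvalov (1959). We construct problems $(\pi_\omega,f_\omega)$, indexed by $\omega\in\{-1,1\}^J$, with the following properties.

1. $\pi_\omega$ is uniform on a convex body $\Omega_\omega\subset B_1$, $f_\omega\in\mathcal F_\beta$ and $|f_\omega|\le1$.
2. There are disjoint sets $A_1,\dots,A_J$ with $\pi_\omega(A_j)\le1/(2n)$, such that changing $\omega_j$ alters $\pi_\omega$ and $f_\omega$ only on $A_j$.
3. $\int f_\omega\,d\pi_\omega=\sum_ja_j\omega_j$ for fixed numbers $a_j$.

All observed scores are then zero. Give $\omega$ the uniform prior. If $A_j$ contains no sample point, the posterior is invariant under changing $\omega_j$. These signs are therefore conditionally uniform, and independent of each other and of the remaining signs. Each $A_j$ contains no sample point with probability at least $\frac12$. Hence every estimator has Bayes risk at least $\frac12\sum_ja_j^2$.

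*An unknown integrand.* Let $\Omega_\omega=B_1$ and $r=c_0n^{-1/d}$, with $c_0$ small. Choose $J\ge cr^{-d}$ disjoint balls $A_j\subset B_1$ with radius $r$ and centres $z_j$. Put

$$f_\omega(x)=\frac12\sum_j\omega_j\,(r-|x-z_j|)_+^\beta.$$

Properties 1–3 hold with $a_j\ge cr^{d+\beta}$. The Bayes risk is at least $cr^{d+2\beta}\ge cn^{-1-2\beta/d}$.

*An unknown density.* Fix a unit vector $e$, and let $f(x)$ be $\frac12e\cdot x$ truncated to $[-\frac12,\frac12]$. Then $f\in\mathcal F_\beta$ for every $\beta\le1$.

Put $r=c_0n^{-1/(d+1)}$, with $c_0\le\frac1{10}$ small. Choose $J\ge cr^{-(d-1)}$ unit vectors $\theta_j$ with $e\cdot\theta_j\ge\frac12$ and pairwise distances greater than $2r$. Consider the caps

$$\Gamma_j=\{x\in B_1:\theta_j\cdot x>\cos r\}.$$

They have a common volume $v$, comparable to $r^{d+1}$. Each lies within distance $r$ of $\theta_j$. Thus the $2J$ caps $\pm\Gamma_j$ are disjoint, and $f\ge\frac15$ on $\Gamma_j$.

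Set

$$\Omega_\omega=B_1\setminus\bigcup_j\omega_j\Gamma_j,\qquad A_j=\Gamma_j\cup(-\Gamma_j).$$

The set $\Omega_\omega$ is convex. Its volume $|B_1|-Jv\ge\frac12|B_1|$ does not depend on $\omega$. Since $f$ is odd, properties 1–3 hold with

$$a_j=-\frac1{|\Omega_\omega|}\int_{\Gamma_j}f\,dx,\qquad|a_j|\ge cr^{d+1}.$$

The Bayes risk is at least $cr^{d+3}\ge cn^{-1-\alpha}$.

*Passing to positive densities.* Replace $\pi_\omega$ by the density proportional to $\exp(-k\operatorname{dist}(x,\Omega_\omega)^2)$. For $k\ge4$, it is positive and satisfies (A1) with $b=\kappa=0$ and $s=3$. Its score is Lipschitz and vanishes on $\Omega_\omega$.

As $k\to\infty$, this density converges to $\pi_\omega$ in total variation. The law of the data therefore converges in total variation, and the integral of $f_\omega$ converges. We may assume $|\tilde\mu|\le1$, because truncation cannot increase the loss. The risks then converge for each of the finitely many $\omega$, so both lower bounds hold for the supremum in the theorem. The larger of the two is of order $n^{-1-\gamma}$. □
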